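# The degree threshold for metric recovery with data-dependent radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto, Sun and Jaakkola recover the density and local scale behind a directed neighborhood graph on $n$ points of $\mathbb R^d$ from the stationary distribution of its random walk. They let the radii depend on the data, require degree $\omega(n^{2/(d+2)}\log(n)^{d/(d+2)})$, and suggest that far smaller degrees should suffice. We show that in this generality the logarithm can be removed but the exponent cannot be lowered.

At degree $\Omega(n^{2/(d+2)})$ their estimator is consistent without their equicontinuity hypothesis, which we prove away from the boundary. At degree $o(n^{2/(d+2)})$, down to $\omega(\log^3 n)$ and for $d\ge2$, changing the radii by factors $1+o(1)$ can make it converge to any prescribed positive continuous density. If the radii are applied to distances measured with smooth noise, however slight, then no estimator is consistent below the threshold: two different densities can produce the same graph with probability $1-O(n^{-2})$.

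## 1 Introduction

A directed similarity graph is a collection of lists. Each vertex ranks the others by distance and reports an initial segment of its ranking. The place where a list stops is usually chosen after the distances have been seen, as in a nearest neighbor graph, and the analyst rarely knows the rule.

Hashimoto, Sun and Jaakkola [8] gave a method that does not need the rule. They ask only that the rescaled radii approach a continuous function $\bar\varepsilon$. The stationary distribution of the simple random walk is then asymptotically proportional to $p/\bar\varepsilon^2$, where $p$ is the sampling density. Together with the out-degrees, this determines both functions. They left two questions open: whether an equicontinuity assumption on the stationary distribution is automatic, and whether the degree can be reduced toward $\log n$, as their simulations suggested.

We answer both. The assumption is automatic in the interior of the domain, and the degree can be reduced to $n^{2/(d+2)}$ and no further. Below this order, the freedom to lengthen each list by a vanishing fraction controls the whole stationary distribution, although every list remains a correct list of nearest neighbors. With measurement noise, the same freedom removes the information from the graph. In that setting the estimator of [8] succeeds at every degree at which any estimator does.

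### 1.1 Relation to prior work

Density estimation from unweighted nearest neighbor graphs was posed by von Luxburg and Alamgir [16]. The degree condition of [8] also appears in local ordinal embedding [15]; see the discussion in [2]. The sequel [9] keeps this condition and assumes a stronger form of equicontinuity. Yuan, Calder and Osting [18] prove a continuum limit for PageRank with teleportation on the torus, with prescribed smooth weights and degrees above the same bound. Huang, Jiradilok and Mossel [10] reconstruct geometry from noisy graphs whose connection rule is fixed in advance. We know of no earlier lower bound at the exponent $2/(d+2)$, either for the random walk estimator or for all estimators.

Several ideas come from elsewhere. A mild adversary can move a recovery threshold in block models [11], and couplings give lower bounds under adaptive contamination [5]. Our use of hypercontractivity on small sets follows Ahlswede and Gács [1]. Control of a stationary distribution by local choices was studied in [3], and the convexity used in Section 5.3 is standard for Markov decision processes. Potentials of averaging kernels are a classical tool for restricted mean value problems [4].

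## 2 Main results and proof outline

### 2.1 Problem setup

Let $D\subset\mathbb R^d$ be bounded, open and connected, with smooth boundary. Let $x_1,x_2,\dots$ be independent samples from a density $p$ that is positive and Lipschitz on $\overline D$ and zero elsewhere. Independently, let $R_{ij}$ be i.i.d. variables in $[r_0,1]$, indexed by ordered pairs, where $r_0>0$. Given radii $\varepsilon_1,\dots,\varepsilon_n$, the graph $G_n$ has an edge $i\to j$, loops included, when
$$|x_i-x_j|/R_{ij}<\varepsilon_i .$$
Put $h(r)=\Pr(R_{ij}>r)$ and $m_0=\int_{\mathbb R^d}h(|u|)\,du$.

The *noiseless* case $R_{ij}\equiv1$ is the main model of [8]. We call the noise *smooth* if $R_{ij}$ has a $C^\infty$ density on $\mathbb R$ that is positive exactly on $(r_0,1)$. Here $r_0$ may be arbitrarily close to $1$.

The radii may depend on $n$, the points, the noise and further randomness. Given a deterministic sequence $g=g_n\to0$ and a continuous $\bar\varepsilon>0$ on $\overline D$, we impose the following almost sure conditions on $\theta_i=\varepsilon_i/g$, and call them $(\star)$.

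- For large $n$, all $\theta_i$ lie in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$.
- $\theta_i\to\bar\varepsilon$ *in the interior*, meaning that $\max_{x_i\in D'}|\theta_i-\bar\varepsilon(x_i)|\to0$ for every compact $D'\subset D$.

If the radii do not depend on the noise, $G_n$ is an isotropic graph with kernel $h$ as in [8]. Dependence on the noise goes beyond that definition. It arises whenever lists are cut using the measured distances, as in noisy nearest neighbor graphs.

Write $\deg_i$ for the out-degree, $P$ for the transition matrix of the simple random walk, and $\pi$ for its stationary distribution. Set
$$k=ng^d,\qquad \tau=g\sqrt k .$$
Degrees have order $k$, and $\tau\asymp1$ exactly when $k\asymp n^{2/(d+2)}$. Throughout, $q=d+3$, and $\rho$ is a standard mollifier supported in the unit ball. Constants $c,C$ do not depend on $n$.

### 2.2 Statement of results

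We first remove the logarithm and the equicontinuity hypothesis from the main theorem of [8].

**Theorem 2.1.** *Suppose $\liminf\tau>0$. For any noise law and any radii satisfying $(\star)$, almost surely $G_n$ is strongly connected for large $n$, and in the interior*
$$n\pi_i\to \Big(\int_D p^2\bar\varepsilon^{-2}\Big)^{-1}\frac{p}{\bar\varepsilon^{2}},\qquad \frac{\deg_i}{k}\to m_0\,p\,\bar\varepsilon^d .$$

Thus the estimators of [8],
$$\hat p_i=\deg_i^{2/(d+2)}\pi_i^{d/(d+2)},\qquad \hat\varepsilon_i=(\deg_i/\pi_i)^{1/(d+2)},$$
recover $p$ and $\bar\varepsilon$ up to scale.

**Remark.** Theorem 2.1 proves Conjecture S1.1 of [8] on compact subsets of $D$, in the eventual form proposed in [9]. The conjecture fails on all of $D$. For constant radii and no noise, $\pi_i$ is proportional to $\deg_i$, which drops by half across a boundary layer of width $O(g)$.

Below the threshold, conformally equivalent models cannot be distinguished. Let $\phi$ be a smooth conformal diffeomorphism defined near $\overline D$, with dilation factor $\lambda(x)$. On $\phi(D)$ define
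$$p'(\phi(x))=p(x)\lambda(x)^{-d},\qquad \bar\varepsilon'(\phi(x))=\lambda(x)\bar\varepsilon(x).$$

**Theorem 2.2.** *Suppose the noise is smooth and $\tau\to0$. There are radii satisfying $(\star)$ for $(p,\bar\varepsilon)$ and for $(p',\bar\varepsilon')$, and for each $n$ a coupling of the two models with $x_i'=\phi(x_i)$, such that*
$$\Pr(G_n\ne G_n')=O(n^{-2}).$$

Call a density estimator *consistent* if, after multiplication by a common factor, it has relative error $o(1)$ at all but $o(n)$ vertices with probability tending to one.

**Corollary 2.3.** *Let $D$ be the unit ball and let the noise be smooth. An estimator based on $G_n$ that is consistent for all $p$ and all radii satisfying $(\star)$ exists if and only if $k=\Omega(n^{2/(d+2)})$.*

*Proof.* Theorem 2.1 gives sufficiency. Otherwise, apply Theorem 2.2 along a subsequence on which $\tau\to0$. Take for $\phi$ a Möbius automorphism of the ball, with
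$$\lambda(x)=\frac{1-|a|^2}{1-2a\cdot x+|a|^2|x|^2},\qquad 0<|a|<1 .$$
Consistency in both models would force $\lambda$ to be constant. ∎

The same example rules out recovery of the local scale and of pairwise distances. Our last result stays within the noiseless model of [8].

**Theorem 2.4.** *Let $d\ge2$, $R_{ij}\equiv1$, $\tau\to0$ and $k/\log^3n\to\infty$. Let $U>0$ be continuous on $\overline D$ with $\int Up=1$. There are radii, depending only on $x_1,\dots,x_n$, such that $\max_i|\theta_i-\bar\varepsilon(x_i)|\to0$ and, almost surely, $n\pi_i\to U$ in the interior.*

These graphs satisfy the radius hypothesis of [8], and its equicontinuity hypothesis in the interior. Taking $U^d\propto\tilde p^{\,d+2}p^{-2}\bar\varepsilon^{-2d}$ makes $\hat p$ converge, up to scale, to any positive continuous density $\tilde p$.

### 2.3 Outline of approach

The density gives one step of the walk a mean of order $g^2$. Varying a radius by a fraction $\delta$ admits about $\delta k$ random points, which moves this mean by about $g\sqrt{\delta/k}$. The two effects are comparable when $\delta\asymp\tau^2$, and $(\star)$ permits this exactly when $\tau\to0$. The proofs have three parts.

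1. Above the threshold, smoothing $\pi$ by Newtonian potentials gives an exact elliptic equation, from which we obtain equicontinuity and the limit. (Section 3)
2. Below it, each vertex in each model prepares a short list and a long list. We couple the models so that the short lists agree or the long lists agree. (Section 4)
3. Without noise, we construct mixtures of radii that produce a prescribed drift, and then round each mixture to one radius. (Section 5)

Lemmas S1–S3 and the proofs of two concentration lemmas are in the supplement.

## 3 Convergence of the stationary distribution above the threshold

Assume $\liminf\tau>0$. All statements in this section hold almost surely for large $n$.

### 3.1 Local estimates

Define the sampling error at vertex $i$ by
$$E_i(\theta,\varphi)=\frac1k\sum_j 1\{|x_j-x_i|<g\theta R_{ij}\}\,\varphi\Big(\frac{x_j-x_i}{g}\Big)-\int h(|u|/\theta)\varphi(u)p(x_i+gu)\,du .$$
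With $\theta$ ranging over $[\theta_-,\theta_+]$ and $\mathrm{id}(u)=u$, put
$$\zeta_i=g^{-1}\sup_{\theta,\ \|\varphi\|_{C^{d+1}}\le1}|E_i(\theta,\varphi)|,\qquad \xi_i=g^{-1}E_i(\bar\varepsilon(x_i),\mathrm{id}),$$
$$\omega_i^\delta=\sup_{|\theta-\bar\varepsilon(x_i)|\le\delta}|g^{-1}E_i(\theta,\mathrm{id})-\xi_i| .$$
None of these depends on the choice of radii.

**Lemma 3.1.**

*(a) $\max_i\zeta_i\le g^{-1/6}$.*

*(b) $n^{-1}\sum_{x_i\in B}(1+\zeta_i)^q\le C|B|$ for every ball $B$ of radius at least $g^{1/3}$.*

*(c) $n^{-1}\sum_iF(x_i)\xi_i\to0$ for every $F\in C(\overline D)$, and $\limsup n^{-1}\sum_i\omega_i^\delta\le C\sqrt\delta$ for every $\delta>0$.*

Part (a) gives the limit of $\deg_i/k$ in Theorem 2.1. Lemma S1 gives strong connectivity, and $\pi_i\asymp\pi_j$ when $|x_i-x_j|=O(g)$. We sharpen the last fact. Let $K_\theta$ be the probability density proportional to $h(|u|/\theta)$.

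**Lemma 3.2.** *For fixed $L$ and compact $D'\subset D$, we have $\pi_i/\pi_j\to1$ uniformly over $x_j\in D'$ and $|x_i-x_j|\le Lg$.*

*Proof.* Let $\theta=\bar\varepsilon(x_j)$. For any fixed small $\delta>0$, the number of paths $i\to l\to j$ lies between the numbers obtained with all radii equal to $g(\theta\pm\delta)$. Given $x_i,x_j$, these are binomial up to two terms. Chernoff's bound and a union bound give, uniformly,
$$kP^2_{ij}=p(x_j)^{-1}(K_\theta*K_\theta)\big((x_j-x_i)/g\big)+o(1). \tag{1}$$

Take any sequence of vertices $j_n$ with $x_{j_n}\to x\in D'$. The measures
$$k^{-1}\sum_i(\pi_i/\pi_{j_n})\,\delta_{(x_i-x_{j_n})/g}$$
are locally bounded. Let $\nu$ be a subsequential limit, and put $K=K_{\bar\varepsilon(x)}*K_{\bar\varepsilon(x)}$ and $F=K*\nu/p(x)$. The kernel $K$ is continuous and compactly supported, and $P^2$ has range $O(g)$. So $\pi=\pi P^2$ and (1) give
$$\pi_i/\pi_{j_n}=F((x_i-x_{j_n})/g)+o(1)$$
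on bounded sets. Hence $\nu=p(x)F\,du$, $F=K*F$ and $F(0)=1$.

By the Choquet–Deny theorem [6], a nonnegative continuous solution of $F=K*F$ is a mixture of exponentials $e^{a\cdot u}$ with $\int e^{-a\cdot u}K(u)\,du=1$. Since $K$ is symmetric, only $a=0$ qualifies. Thus $F\equiv1$. ∎

Let $S_i$ be the law of the rescaled step $(x_j-x_i)/g$ from $i$. Let $K^i$ be $K_{\theta_i}$ conditioned on $x_i+gu\in D$. Since $p$ is Lipschitz,
$$\Big|\int\varphi\,d(S_i-K^i)\Big|\le Cg(1+\zeta_i)\|\varphi\|_{C^{d+1}}. \tag{2}$$

### 3.2 An exact elliptic equation

Convolve $K_\theta-\delta_0$ with the fundamental solution of $\Delta$ to obtain $\Psi_\theta$. By Newton's theorem, $\Psi_\theta$ is nonnegative, positive near $0$, and zero for $|u|\ge\theta$. It satisfies
$$\Delta\Psi_\theta=K_\theta-\delta_0,\qquad \int\Psi_\theta=\kappa\theta^2,\qquad \kappa=\frac1{2d}\int|u|^2K_1 .$$
With $y_i=(x-x_i)/g$, define
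$$W(x)=g^{-d}\sum_i\pi_i\,(\Psi_{\theta_i}*\rho)(y_i).$$
Then $W(x)\asymp n\pi_j$ for $x\in\overline D$ with $|x-x_j|=O(g)$. In the interior, Lemmas 3.2 and S1 give
$$W(x_j)=(1+o(1))\,n\pi_j\,\kappa\, p(x_j)\bar\varepsilon(x_j)^2. \tag{3}$$
Let $s(x)$ be the distance from $x$ to $\partial D$.

**Lemma 3.3.** *The functions $W$ are uniformly bounded and equicontinuous on compact subsets of $D$. Every ball $B=B(x,s(x)/10)$ with $s(x)\ge10g^{1/3}$ satisfies*
$$\sum_{x_i\in B}\pi_i(1+\zeta_i)\le C\pi(B).$$

*Proof.* Stationarity gives $\sum_i\pi_i\rho(y_i)=\sum_i\pi_i\int\rho(y_i-u)\,S_i(du)$. Therefore
$$\Delta W=g^{-d-2}\sum_i\pi_i\int\rho(y_i-u)\,(K_{\theta_i}-S_i)(du)=\operatorname{div}F,$$
where
$$F=g^{-d-1}\sum_i\pi_i\int\!\!\int_0^1u\,\rho(y_i-tu)\,dt\,(S_i-K_{\theta_i})(du).$$
On $4B$, (2) gives
$$|F|/W\le Ck^{-1}\sum_{|y_i|\le\theta_++1}(1+\zeta_i).$$
By Jensen's inequality and Lemma 3.1(b), the field $b=F/W$ satisfies $\int_{4B}|b|^q\le C|B|$.

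Under this bound with $q>d$, positive solutions of $\operatorname{div}(\nabla W-bW)=0$ on $4B$ satisfy the Harnack inequality $\sup_BW\le C\inf_BW$ and an interior Hölder estimate, with constants uniform over balls of bounded radius [13]. Since $\int W\le C$, this proves the first claim. It also shows that all $\pi_i$ in $B$ are comparable, so the second claim follows from Lemma 3.1(b). ∎

### 3.3 The boundary layer and the limit

**Lemma 3.4.** *Let $M(r)=\sum_{s(x_i)\le r}\pi_i(1+\zeta_i)$. Then $\limsup_nM(r)\le Cr$. If $f\in C^\infty(\overline D)$ has zero normal derivative, then $|Pf-f|(x_i)\le C_fg^2(1+\zeta_i)$.*

*Proof.* Near $\partial D$, the rescaled domain differs inside $B(0,\theta_+)$ from a half-space by volume $O(g)$. So (2) gives
$$\int u\,dS_i=a_i\nabla s(x_i)+O(g(1+\zeta_i)), \tag{4}$$
where $0\le a_i\le\theta_+$ and the first term is absent unless $s(x_i)\le\theta_+g$. Since $\nabla f\cdot\nabla s=O(s)$, Taylor's formula proves the second claim.

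Let $s$ be smooth on $\{s\le s_0\}$, and take $\theta_+g\le r\le s_0/10$. Define $\chi$ by
$$\chi'(t)=\min\{t/(2r),\,1,\,(2-4t/s_0)_+\}.$$
By (4), a step in the collar changes $s$ by an amount with mean at least $-Cg^2(1+\zeta_i)$. By Lemma S1, its mean square is at least $cg^2$. We have $0\le\chi'\le1$, $\chi''\ge-C$, and $\chi''=1/(2r)$ on $[0,2r]$. Hence
$$g^{-2}(P-I)(\chi\circ s)(x_i)\ge \frac cr\,1\{s(x_i)\le r\}-C(1+\zeta_i).$$
Averaging against $\pi$ gives $\pi(s\le r)\le CrM(\infty)$. This is trivial for larger $r$.

Now cover $\{10g^{1/3}\le s\le r\}$, with bounded overlap, by balls as in Lemma 3.3. Use Lemma 3.1(a) on the remaining layer. For every $r$,
$$M(r)\le C\pi(s\le2r)+Cg^{-1/6}g^{1/3}M(\infty).$$
Taking $r=\infty$ gives $M(\infty)\le C$, and the first claim follows. ∎

*Proof of Theorem 2.1.* By Lemma 3.3 and (3), every subsequence has a further subsequence along which $n\pi_i\to U$ in the interior, for some continuous $U$ on $D$. Lemma 3.4 gives $\int Up=1$.

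Let $f\in C^\infty(\overline D)$ have zero normal derivative. Uniformly on compact subsets, Taylor's formula gives, at $x_i$,
$$g^{-2}(Pf-f)=\kappa\bar\varepsilon^2\Delta f+\Big(b_n+\frac{\xi_i}{m_0p\bar\varepsilon^d}\Big)\cdot\nabla f+O(\omega_i^\delta)+o(1+\zeta_i),$$
where
$$b_n(x)=\int u\,\frac{p(x+gu)-p(x)}{g\,p(x)}\,K_{\bar\varepsilon(x)}(u)\,du .$$
These deterministic fields converge boundedly and almost everywhere to $2\kappa\bar\varepsilon^2\nabla\log p$. By Hoeffding's inequality they also converge in empirical $L^1$ on compact sets.

Insert this expansion into $\sum_i\pi_i(Pf-f)(x_i)=0$, using a continuous cutoff near $\partial D$. Let $n\to\infty$ and then $\delta\to0$, using Lemma 3.1(c). Remove the cutoff by Lemma 3.4. The result is
$$\int_D Up\,\bar\varepsilon^2\,(\Delta f+\nabla\log p^2\cdot\nabla f)=0 .$$
Lemma S2 gives $Up\bar\varepsilon^2\propto p^2$, and $\int Up=1$ fixes the constant. ∎

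## 4 Indistinguishable models below the threshold

Making each list agree with probability $1-o(1)$ would not be enough, because an observer can pool $n$ lists. We show that a choice between two lists turns approximate agreement into exact agreement.

### 4.1 Coupling two nested lists

**Definition 1.** A pair $X_1\subset X_2$ of random subsets of $\{1,\dots,n\}$ is *$\eta$-separated* if the pairs $(1_{j\in X_1},1_{j\in X_2})$ are independent over $j$ and, for each $j$, either one of the two indicators is constant or $\Pr(j\in X_2\setminus X_1)\ge\eta$.

**Lemma 4.1.** *For each $\eta\in(0,1)$ there are $m\ge2$ and $\beta>0$ with the following property. Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be $\eta$-separated. Suppose that for $t=1,2$ the laws $\mu_t$ of $X_t$ and $\nu_t$ of $Y_t$ are equivalent and satisfy*
$$\int\Big(\frac{d\mu_t}{d\nu_t}\Big)^md\nu_t\le1+\beta,\qquad \int\Big(\frac{d\nu_t}{d\mu_t}\Big)^md\mu_t\le1+\beta .$$
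*Then the pairs can be coupled so that, with probability one, $X_1=Y_1$ or $X_2=Y_2$.*

*Proof.* We first establish two inequalities for a separated pair. Consider one coordinate with inclusion probabilities $0<a<b<1$. The squared correlation of its indicators is
$$\frac{a(1-b)}{b(1-a)}\le1-\eta,$$
and their joint density relative to the product law is at most $1/\eta$. If an indicator is constant, the two are independent and what follows is trivial.

Let $T$ be conditional expectation given the second indicator, acting on functions of the first. Then $\|T-\mathbb E\|_{2\to2}\le\sqrt{1-\eta}$ and $\|T-\mathbb E\|_{1\to2}\le1/\eta$. By Riesz–Thorin interpolation, there is $\ell=\ell(\eta)\in(1,2)$ with $\|T-\mathbb E\|_{\ell\to2}^2\le\ell-1$. Consequently,
$$\|Tf\|_2^2\le(\mathbb Ef)^2+(\ell-1)\|f-\mathbb Ef\|_\ell^2\le\|f\|_\ell^2 .$$
The last inequality holds on every probability space for $1<\ell\le2$ [12]. The bound $\|T\|_{\ell\to2}\le1$ passes to products by Minkowski's inequality. Thus, for all families of subsets $A_1,A_2$,
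$$\Pr(X_1\in A_1,\,X_2\in A_2)\le\mu_1(A_1)^{1/\ell}\mu_2(A_2)^{1/2}. \tag{5}$$
Also, the maximal correlation of a product of independent pairs is the largest maximal correlation of its factors [17]. So any function of $X_1$ and any function of $X_2$ have correlation at most $\sqrt{1-\eta}$.

By the weighted form of Hall's theorem [14], a coupling supported on a relation exists if each set has mass at most that of its set of neighbors. Let a set of values of $(X_1,X_2)$ have projections $A_1,A_2$. It lies in $A_1\times A_2$, and its neighbors are the pairs with $Y_1\in A_1$ or $Y_2\in A_2$. It therefore suffices to prove
$$x:=\Pr(X_1\in A_1\text{ and }X_2\in A_2)\ \le\ y:=\Pr(Y_1\in A_1\text{ or }Y_2\in A_2).$$

Choose $m$ so large that $1+\gamma:=(1/\ell+1/2)(1-1/m)>1$, and take $\beta\le1$. Hölder's inequality gives $\mu_t(A_t)\le2y^{1-1/m}$, so (5) yields $x\le4y^{1+\gamma}$. Exchanging the pairs and taking complements gives $1-y\le4(1-x)^{1+\gamma}$.

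Suppose $x>y$. These two inequalities force $y_0<x<1-y_0$, where $y_0=4^{-1/\gamma}$. The total variation distance between $\mu_t$ and $\nu_t$ is at most $\sqrt\beta$, so
$$x\le\mu_t(A_t)\le y+\sqrt\beta<x+\sqrt\beta .$$
The indicators $I_t=1_{X_t\in A_t}$ therefore differ with probability less than $2\sqrt\beta$. On the other hand, the correlation bound gives
$$\mathbb E(I_1-I_2)^2\ge(1-\sqrt{1-\eta})(\operatorname{Var}I_1+\operatorname{Var}I_2)\ge2(1-\sqrt{1-\eta})\,y_0(y_0-\sqrt\beta).$$
This is a contradiction for small $\beta$. ∎

### 4.2 Application to conformal maps

*Proof of Theorem 2.2.* Fix $\delta\in(0,1)$ and condition on the points. Let $X_1,X_2$ be the lists of vertex $i$ at radii $g\bar\varepsilon(x_i)$ and $(1+\delta)g\bar\varepsilon(x_i)$. Define $Y_1,Y_2$ in the same way in the second model. Since $h$ is continuous and strictly decreasing on $[r_0,1]$, both pairs are $\eta$-separated for some $\eta=\eta(\delta,h)$.

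Write $a=h(r)$ and $b=h(r')$ for the probabilities that $j\in X_t$ and $j\in Y_t$. Both vanish unless $|x_i-x_j|\le Cg$. In that case conformality gives
$$|\phi(x_j)-\phi(x_i)|=\lambda(x_i)|x_j-x_i|+O(g^2),$$
so $|r-r'|\le Cg$.

Let $N=5(d+2)$ and $\gamma=1/N$. The Landau–Kolmogorov inequality on a half-line states that
$$\|f'\|_\infty\le C_N\|f\|_\infty^{1-\gamma}\|f^{(N)}\|_\infty^{\gamma}.$$
Apply it to $h$ on $[r,\infty)$ and to $1-h$ on $(-\infty,r]$. By monotonicity, $h^\gamma$ and $(1-h)^\gamma$ are Lipschitz. Since $g\le n^{-1/(d+2)}$ for large $n$,
$$|a^\gamma-b^\gamma|+|(1-a)^\gamma-(1-b)^\gamma|\le Cg=o(n^{-4\gamma}). \tag{6}$$

If $\min(a,b)<n^{-4}$, delete $j$ from both $X_t$ and $Y_t$. If $\min(1-a,1-b)<n^{-4}$, insert it in both. These changes preserve nesting and separation. By (6), each alters a list with probability at most $2n^{-4}$. Thus the probability that any list of any vertex is altered is $O(n^{-2})$.

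For the remaining coordinates, (6) gives $|a/b-1|\le Cgb^{-\gamma}=o(1)$, and similarly for $1-a$ and $1-b$. The likelihood ratio of the coordinate is therefore uniformly $1+o(1)$, with mean one and variance $O(g^2)$. Its $m$-th moment is at most $1+C_mg^2$, in either direction.

With probability $1-O(n^{-2})$, every vertex has at most $C(k+\log n)$ points within distance $Cg$. The moments in Lemma 4.1 are then at most
$$\exp\big(C_mg^2(k+\log n)\big)=1+o(1).$$

For large $n$, apply Lemma 4.1 to the modified lists, independently for each $i$. In each model, sample the noise from its conditional law given those lists. Give vertex $i$ the first of its two radii at which the modified lists agree. On the exceptional event for the points, use the smaller radius. Each model has the correct law of points and noise, and the graphs agree with probability $1-O(n^{-2})$, with a constant independent of $\delta$.

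This holds for each fixed $\delta$ once $n$ is large enough. It therefore holds along some deterministic sequence $\delta_n\to0$, and then $(\star)$ is satisfied. ∎

## 5 Steering the stationary distribution without noise

We prove Theorem 2.4. It suffices to treat smooth $\bar\varepsilon$ and targets $U\propto pe^\Phi/\bar\varepsilon^2$ with smooth $\Phi$, and to find radii in the window $g\bar\varepsilon(x_i)[1,1+\delta]$ for each fixed $\delta\in(0,1)$. Indeed, such pairs $(\bar\varepsilon,U)$ are uniformly dense. The general case follows by passing through approximations with $\delta\to0$, slowly enough that the exceptional probabilities are summable.

Call a transition matrix *mixed* if each row $i$ is a convex combination of uniform distributions on the sample points in balls $B(x_i,\varepsilon)$, with $\varepsilon$ in the window. Lemma S1(b) applies to every mixed matrix.

### 5.1 A radial circulation

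Let $H$ be smooth and radial, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge1+\delta$, with negative radial derivative in between. Put $m_2=\frac1{2d}\int|u|^2H$. Choose linearly independent smooth radial functions $\psi_1,\psi_2$ with integral zero and compact support in $\{1<|u|<1+\delta\}$. Define
$$\Gamma(y,y')=\psi_2(y)\psi_1(y'-y)-\psi_1(y)\psi_2(y'-y).$$
This kernel is radial in $y'-y$. Both of its marginals vanish, one because $\int\psi_1=\int\psi_2=0$ and the other because convolution commutes. It thus moves no net mass in the continuum. On a random sample it carries a current, governed by
$$V(y')=\int\Gamma(y,y')(y'-y)\,dy .$$
The Fourier transform of $V$ is a nonzero multiple of $\hat\psi_2\nabla\hat\psi_1-\hat\psi_1\nabla\hat\psi_2$. It does not vanish identically, since the $\hat\psi_t$ are analytic and not proportional. By rotational symmetry $\int V=0$, and after rescaling $\psi_1$ we may assume $\int VV^{\mathsf T}=I$.

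Let $L=12\max\bar\varepsilon$, and let $z$ range over the centers of those cubes in a grid of side $Lg$ that lie in $D$. Put
$$y_j^z=\frac{x_j-z}{g\bar\varepsilon(z)},\qquad k_z=kp(z)\bar\varepsilon(z)^d,\qquad N_z(\varphi)=k_z^{-1/2}\Big(\sum_j\varphi(y_j^z)-k_z\int\varphi\Big).$$
Let $Z_z=1+\sup|N_z(\varphi)|$, over $\varphi$ supported in $B(0,5)$ with $\|\varphi\|_{C^{d+1}}\le1$. Let $J_z=N_z(V)$ and $J_z'=J_z1\{|J_z|\le\tau^{-1/2}\}$.

**Lemma 5.1.** *Almost surely $g^d\sum_zZ_z^{2q}\le C$ for large $n$, and the field equal to $J_z'J_z^{\mathsf T}$ on the cube of $z$ converges weakly in $L^2(D)$ to $I$.*

We choose the amplitude of each copy of $\Gamma$ according to its current. Set
$$\alpha=L^dm_2\,p^{1/2}\bar\varepsilon^{1-d/2}\nabla\Phi,\qquad t_z=\tau\,\alpha(z)\cdot J_z',$$
$$H_{ij}=H\Big(\frac{x_j-x_i}{g\bar\varepsilon(x_i)}\Big),\qquad w_{ij}=H_{ij}+\sum_zt_z\Gamma(y_i^z,y_j^z).$$
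Then $|t_z|\le C\min(\tau Z_z,\tau^{1/2})$. The radial derivative of $H$ is bounded away from zero near the supports of the $\psi_t$. So for large $n$ and each $i$, $w_{ij}$ is a nonincreasing function of $|x_j-x_i|$ that falls from $1$ to $0$ within the window. Hence $P_{ij}=w_{ij}/\sum_lw_{il}$ is mixed.

### 5.2 The stationary distribution of the mixed walk

For a function $f$ on the vertices, define
$$\|f\|_\ell^\ell=\frac1n\sum_i|f_i|^\ell,\qquad \|\nabla f\|_\ell^\ell=\frac1{nk}\sum_{|x_i-x_j|<g\min\bar\varepsilon}\Big|\frac{f_i-f_j}{g}\Big|^\ell .$$
With $L_1$ a sufficiently large constant, define also
$$\tilde f(x)=\frac{\sum_jf_j\,\rho((x-x_j)/g)}{\sum_j\rho((x-x_j)/g)},\qquad \Omega_f(x)=\frac1{gk^2}\sum_{x_i,x_j\in B(x,L_1g)}|f_i-f_j| .$$
Their basic properties are collected in Lemma S3.

**Theorem 5.2.** *Almost surely, the stationary distribution of $P$ satisfies $c\le n\pi_i\le C$ for all $i$ and large $n$, and $n\pi_i\to U$ in the interior.*

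*Proof.* Let $v_*=e^\Phi\bar\varepsilon^{-d-2}$. Take $v_i\propto\pi_i/\sum_lw_{il}$, normalized so that $\Lambda_i=\log(v_i/v_*(x_i))$ has median zero. The row sums of $w$ are of order $k$, and in the interior they are asymptotically proportional to $p\bar\varepsilon^d$. It therefore suffices to prove $\max|\Lambda_i|\to0$. Define
$$\mathcal B(F,f)=\frac{g^d}{k^2g^2}\sum_{i,j}F_iw_{ij}(f_j-f_i).$$
Stationarity says that $\mathcal B(v,f)=0$ for every $f$.

*Step 1: the imbalance of $v_*$.* With $q'=q/(q-1)$, we claim that for every $f$,
$$|\mathcal B(v_*,f)|\le C\|\nabla f\|_{q'}. \tag{7}$$
The contribution of $H$ to $\mathcal B(F,f)$ equals
$$\frac{g^d}{2k^2g^2}\sum_{i,j}(F_iH_{ij}-F_jH_{ji})(f_j-f_i). \tag{8}$$
For $F=v_*$ the first factor in the sum is $O(g)$, so (8) is $O(\|\nabla f\|_1)$.

The marginals of $\Gamma$ vanish. So the row and column sums of $v_*(x_i)\Gamma(y_i^z,y_j^z)$ are $O(\sqrt kZ_z+kg)=O(\sqrt kZ_z)$. After subtracting from $f$ its mean near $z$, the contribution of that cube is at most
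$$C\frac{g^d}{k^2g^2}\cdot\tau Z_z\cdot\sqrt kZ_z\cdot kg\,\Omega_f(z)=Cg^dZ_z^2\,\Omega_f(z).$$
Hölder's inequality and Lemmas 5.1 and S3(a) give (7).

*Step 2: bounds on $\Lambda$.* For $t\ge0$, let $f=(\Lambda-t)_+$ and $\chi=(e^{-t}-e^{-\Lambda})_+$. Let $\mu(t)\le1/2$ be the fraction of vertices with $f\neq0$. By Lemma S1(b), $|\Lambda_i-\Lambda_j|\le C$ whenever $w_{ij}>0$. For such pairs,
$$(f_j-f_i)-e^{\Lambda_i}(\chi_j-\chi_i)=\int_{\Lambda_i}^{\Lambda_j}(1-e^{\Lambda_i-r})1_{r>t}\,dr\ge c(f_j-f_i)^2 .$$
Sum with weights $v_*(x_i)w_{ij}$, and use $\mathcal B(v,\chi)=0$ and (7):
$$\|\nabla f\|_2^2\le C\|\nabla f\|_{q'}\le C\mu(t)^{1/2-1/q}\|\nabla f\|_2 .$$
By Lemma S3(b) and Hölder's inequality,
$$\|f\|_1\le C\mu(t)^{\frac1{d+2}+\frac12}\|\nabla f\|_2\le C\mu(t)^{1+\gamma},\qquad \gamma=\frac1{d+2}-\frac1q>0 .$$
Since $\frac d{dt}\|f\|_1=-\mu(t)$, integrating this differential inequality gives
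$$\max_i\Lambda_i\le t+C\mu(t)^\gamma. \tag{9}$$
The same argument with $f=\min(\Lambda+t,0)$ and $\chi=\min(e^{t}-e^{-\Lambda},0)$ gives the corresponding lower bound. Taking $t=0$ yields $c\le v\le C$ and $\|\nabla v\|_2\le C$.

*Step 3: the limit.* By Lemma S3(a), $\tilde v$ is bounded in $H^1(D)$. Pass to a subsequence with $\tilde v\to v_\infty$ in $L^2(D)$. Let $f\in C^\infty(\overline D)$ have zero normal derivative. The functions
$$A_n(x)=g^{-d-2}\int H\Big(\frac{y-x}{g\bar\varepsilon(x)}\Big)(f(y)-f(x))\,p(y)\,dy$$
are uniformly bounded on $\overline D$, by the half-space comparison used for (4). They converge almost everywhere to $m_2p\bar\varepsilon^{d+2}(\Delta f+\nabla\log p^2\cdot\nabla f)$.

By Lemma S1(a) and $\max|t_z|\to0$, we have $\sum_jw_{ij}(f_j-f_i)=o(kg)$ uniformly in $i$. Since $\|v-\tilde v\|_2\le Cg$, it follows that $\mathcal B(\tilde v,f)\to0$. We compute its two parts.

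In (8) with $F=\tilde v$, consider the summand divided by $g^2$ as a function of $(x_i/g,x_j/g)$. Near any point $x$, its supremum and Lipschitz constant are at most $C(1+\Omega_v(x))$. Use a partition of unity at scale $g$ and apply Lemma S1(a) in each variable. This replaces the double sum by its integral, with total error $o(1)(1+\|\nabla v\|_1)=o(1)$. Undoing the antisymmetrization leaves $\int\tilde v\,pA_n$.

In the part involving $\Gamma$, freeze $\tilde v$ at $z$ and linearize $f$ there. The total error is at most $C\max|t_z|\,g^d\sum_z(1+\Omega_v(z))=o(1)$. Substituting $\sum_j\delta_{y_j^z}=k_z\,dy+\sqrt{k_z}\,N_z$ in both variables gives
$$\sum_{i,j}\Gamma(y_i^z,y_j^z)(y_j^z-y_i^z)=k_z^{3/2}J_z+O(kZ_z^2),$$
because $\int\Gamma(y,y')(y'-y)\,dy'=0$. By Lemma 5.1 and the strong convergence of $\tilde v$, this part equals
$$g^d\sum_z\big[\tilde v\,\bar\varepsilon\,(p\bar\varepsilon^d)^{3/2}\big](z)\,(\alpha(z)\cdot J_z')(J_z\cdot\nabla f(z))+o(1)\ \longrightarrow\ m_2\int v_\infty p^2\bar\varepsilon^{d+2}\,\nabla\Phi\cdot\nabla f .$$

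Adding the two limits gives
$$\int v_\infty p^2\bar\varepsilon^{d+2}\big(\Delta f+\nabla\log(p^2e^\Phi)\cdot\nabla f\big)=0 .$$
By Lemma S2, $v_\infty=c_0v_*$ for a constant $c_0$. Lemma S3(a) then gives $\|v-c_0v_*\|_2\to0$, and the median normalization forces $c_0=1$. So $\mu(t)\to0$ for every $t>0$, and likewise for the lower tail. Now (9) and its counterpart give $\max|\Lambda_i|\to0$. ∎

### 5.3 Rounding to one radius per vertex

**Lemma 5.3.** *Let $P$ be mixed, with $c\le n\pi_i\le C$. One can choose a radius in each window so that the simple random walk has a stationary distribution $\pi'$ with*
$$\max_i|n\pi_i'-n\pi_i|\le C'\sqrt{\log^3n/k}.$$

*Proof.* Write row $i$ as $P_i=\sum_a\lambda_aP_i^a$, where each $P_i^a$ is uniform on a ball. Let $\pi^a$ be the stationary distribution after replacing this row by $P_i^a$. Then
$$\pi^a(I-P)=\pi_i^a(P_i^a-P_i). \tag{10}$$
Consequently $\pi=\sum_a\lambda_a'\pi^a$, where the probabilities $\lambda_a'$ are proportional to $\lambda_a/\pi_i^a$.

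Fix a vertex $l$, and solve $(I-P)F=1_l-\pi_l$. By (10),
$$\pi_l^a-\pi_l=\pi_i^a(P_i^a-P_i)F.$$
Put $e_{il}=\max_a|(P_i^a-P_i)F|$. We claim that
$$\sum_ie_{il}^2\le\sigma^2:=C\log n/k. \tag{11}$$

Write $F=1_l-\pi_l+f$ with $f=PF$. The term $1_l$ contributes $O(k^{-2})$ in each of $O(k)$ rows. The term $f$ contributes at most $Cg^2\sum_i\Omega_f(x_i)^2\le Cng^2\|\nabla f\|_2^2$. Since $(I-P)f=P1_l-\pi_l$, stationarity gives
$$cg^2\|\nabla f\|_2^2\le\tfrac12\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2=\pi_l(\nu f-\pi f),\qquad \nu_i=\pi_iP_{il}/\pi_l .$$
Lemma S3(c) bounds the right side by $Cn^{-1}(g^{2-d}\log n)^{1/2}\|\nabla f\|_2$. Thus $ng^2\|\nabla f\|_2^2\le C\log n/k$, proving (11).

Taking $l=i$ shows that $\pi_i^a\le2\pi_i$ for large $n$. Hence $|n\pi_l^a-n\pi_l|\le Ce_{il}$ for every $l$.

Now round the rows one at a time. At each step choose an unprocessed row uniformly, and replace it by $P_i^a$ with probability $\lambda_a'$, computed for the current matrix. Stop if some $n\pi_l$ has moved by more than half the initial value of $\min_in\pi_i$.

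Each $n\pi_l$ is a martingale with increments at most $C\sigma$. When $N$ rows remain, (11) bounds its conditional variance by $C\sigma^2/N$. The total is at most $C\sigma^2\log n$. By Freedman's inequality [7], it ever moves by $t$ with probability at most
$$2\exp\Big(-\frac{ct^2}{\sigma^2\log n+\sigma t}\Big).$$
Take $t=C''\sigma\log n=o(1)$ with $C''$ large, and sum over $l$. With positive probability the process rounds every row and no coordinate moves by more than $t$. ∎

Theorem 5.2 and Lemma 5.3 prove Theorem 2.4. Only finitely many graphs are available, so taking the first successful one in a fixed order makes the radii functions of the sample alone.

## 6 Conclusions

When the radii are known only through their scaling limit, the identity $\pi\propto p/\bar\varepsilon^2$ of [8] is guaranteed at degree $\Omega(n^{2/(d+2)})$, and this condition cannot be weakened. With smooth measurement noise, the same degree is necessary for every method.

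Both lower bounds use the dependence of the radii on the data. They do not apply to deterministic radii or exact nearest neighbor graphs, and so do not conflict with the simulations in [8]. They show that a guarantee at lower degree must use more about how the lists were cut. In the noiseless case our lower bound concerns the stationary distribution only, and other estimators may do better. We have not determined whether Theorem 2.4 extends to $d=1$ or to degrees between $\log n$ and $\log^3n$.

## Supplementary proofs

### S.1 Concentration estimates

**Lemma S1.** *Suppose $k/\log n\to\infty$. Almost surely, the following hold for every fixed $L>0$.*

*(a) Uniformly over $x\in\overline D$ and $1$-Lipschitz $\varphi$ supported in $B(0,L)$,*
$$\frac1k\sum_j\varphi\big((x_j-x)/g\big)-\int\varphi(u)p(x+gu)\,du\to0 .$$
*In particular, each ball $B(x,Lg)$ contains $\Theta(k)$ points.*

*(b) For large $n$, any transition matrix with*
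$$ck^{-1}1\{|x_i-x_j|<cg\}\le P_{ij}\le Ck^{-1}1\{|x_i-x_j|<Cg\}$$
*is irreducible, and $\pi_i\le C_L\pi_j$ whenever $|x_i-x_j|\le Lg$.*

*Proof.* For fixed $\eta>0$, Chernoff's bound shows that all cubes in a grid of side $\eta g$ have counts within $o(k)$ of their means. Approximating $\varphi$ by constants on these cubes and letting $\eta\to0$ proves (a).

Any two points of $\overline D$ are joined by a chain of overlapping balls of radius $cg/4$ centered in $\overline D$, each containing $\Theta(k)$ points. This gives irreducibility. Since $\partial D$ is smooth, points at distance $O(g)$ need only boundedly many balls. So for some fixed $t$, $P^t_{lj}\ge c'/k$ whenever $|x_l-x_j|\le(L+C)g$. Hence
$$\pi_j\ge c'k^{-1}\sum_{|x_l-x_i|<Cg}\pi_l\ge c'\pi_i/C. \qquad ∎$$

In the next two proofs we replace the sample by a Poisson process of intensity $np$ and obtain failure probabilities smaller than every power of $n$. Conditioning on exactly $n$ points costs a factor $O(\sqrt n)$, so Borel–Cantelli applies to the original sample.

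*Proof of Lemma 3.1.* Condition on a point at $x_i$. Apart from the loop term $\varphi(0)/k$, the process $\theta\mapsto E_i(\theta,\varphi)$ is centered with independent increments. Its jumps are at most $\|\varphi\|_\infty/k$. Its variance is $O(\|\varphi\|_\infty^2/k)$, and an increment of length $\delta$ has variance $O(\delta\|\varphi\|_\infty^2/k)$. Doob's and Rosenthal's inequalities give, for every fixed $\ell\ge2$,
$$\big\|\sup_\theta|E_i(\theta,\varphi)|\big\|_{L^\ell}\le C_\ell\|\varphi\|_\infty k^{-1/2},\qquad \mathbb E\,\omega_i^\delta\le C\sqrt\delta/\tau,\qquad \mathbb E\,\xi_i=0 .$$
After multiplication by a fixed cutoff, every $\varphi$ with $\|\varphi\|_{C^{d+1}}\le1$ has Fourier coefficients bounded by the summable sequence $C(1+|a|)^{-d-1}$, $a\in\mathbb Z^d$. Applying the first bound to each Fourier mode gives $\|\zeta_i\|_{L^\ell}\le C_\ell/\tau$.

Let $Y_i$ be any of $\zeta_i^q$, $\xi_i$ and $\omega_i^\delta$. Since $\tau\ge c$, each $L^\ell$ norm of $Y_i$ is $O(1/\tau)$. For deterministic $|F|\le1$, group the vertices by grid cubes $Q$ of side $g$:
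$$\frac1n\sum_iF(x_i)Y_i=g^d\sum_Q\frac1k\sum_{x_i\in Q}F(x_i)Y_i .$$
By Hölder's inequality and the Mecke formula, each normalized inner sum has $L^\ell$ norm $O(1/\tau)$. The $O(g^{-d})$ cubes split into boundedly many classes, within each of which these sums are independent. Rosenthal's inequality bounds the centered total by $C_\ell g^{d/2}/\tau$ in $L^\ell$.

Now $g^{1/6}/\tau\le Cn^{-1/(6(d+2))}$. By Markov's inequality with large $\ell$, both the failure of (a) and a deviation of the total by more than $g^{d/3}$ have probability smaller than every power of $n$. For (b), let $F$ range over indicators of grid cubes of side $g^{1/3}$. For (c), use rational $\delta$ and a countable dense set of functions $F$, and extend by monotonicity and (b). ∎

*Proof of Lemma 5.1.* In local coordinates the intensity is $k_z(1+O(g))$. So $N_z(\varphi)$ has mean $O(\tau\|\varphi\|_\infty)$, and $\mathbb EJ_zJ_z^{\mathsf T}\to I$ uniformly in $z$. The Fourier argument above bounds every moment of $Z_z$. In particular, $\mathbb EJ_z'J_z^{\mathsf T}\to I$ as well.

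Different cubes are independent, and their number has order $g^{-d}\ge n^{d/(d+2)}$. By Rosenthal's inequality, averages of $Z_z^{2q}$ and of $F(z)J_z'J_z^{\mathsf T}$ deviate from their means by a fixed amount with probability smaller than every power of $n$. The first average gives the stated bound, and hence boundedness of the field in $L^2$. A countable dense set of continuous $F$ gives weak convergence. ∎

### S.2 Uniqueness of the limit

**Lemma S2.** *Let $w>0$ be Lipschitz on $\overline D$, and let $W\in L^1(D)$. If*
$$\int W(\Delta f+\nabla\log w\cdot\nabla f)=0$$
*for all $f\in C^\infty(\overline D)$ with zero normal derivative, then $W$ is a constant multiple of $w$.*

*Proof.* Choose smooth $w_m\to w$ uniformly, with $\nabla w_m\to\nabla w$ boundedly and almost everywhere. Given smooth $\varphi$, let $f_m$ be the smooth mean-zero solution of the Neumann problem
$$\Delta f_m+\nabla\log w_m\cdot\nabla f_m=\varphi-\frac{\int\varphi w_m}{\int w_m}.$$
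The energy estimate and the $W^{2,q}$ estimate for the Neumann Laplacian bound $f_m$ in $W^{2,q}(D)$ uniformly in $m$. Since $q>d$, the gradients are uniformly bounded. Testing with $f_m$ and using dominated convergence gives $\int W\varphi=\int W\cdot\int\varphi w/\int w$. ∎

### S.3 Inequalities on the point cloud

We use the notation of Section 5.2. Let $f_i^\circ$ be the mean of $\tilde f$ over $D\cap B(x_i,g)$.

**Lemma S3.** *Under the hypotheses of Theorem 2.4, almost surely for large $n$, the following hold for every $f$ and each fixed $\ell\ge1$.*

*(a) On $\overline D\cap B(x,(L_1-1)g)$ we have $|\nabla\tilde f|\le C\Omega_f(x)$. The $L^\ell$ norm of $\Omega_f$ is at most $C\|\nabla f\|_\ell$, whether taken over $D$, over the sample, or over a grid of mesh $\Theta(g)$ with weights $g^d$. Moreover,*
$$\|f-\tilde f\|_\ell+\|f-f^\circ\|_\ell\le Cg\|\nabla f\|_\ell .$$

*(b) If $f$ vanishes on at least half the vertices, then $\|f\|_{(d+2)/(d+1)}\le C\|\nabla f\|_1$.*

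*(c) If $x\in\overline D$ and $\nu,\pi$ are probability vectors with $\nu_i\le Ck^{-1}1\{|x_i-x|<L_1g\}$ and $\pi_i\le C/n$, then*
$$|\nu f-\pi f|\le C(g^{2-d}\log n)^{1/2}\|\nabla f\|_2 .$$

*Proof.* Join nearby pairs by the chains of balls in Lemma S1, and average the triangle inequality over the intermediate points. This shows that enlarging the range in $\|\nabla f\|_\ell$ by a constant factor changes it by at most a constant factor. The weights defining $\tilde f$ sum to one, are $O(1/k)$, and have gradients $O(1/(gk))$. Subtracting a local mean of $f$ and applying Jensen's inequality proves (a).

For (b), take $\ell=(d+2)/(d+1)$, and let $\bar f$ be the mean of $\tilde f$ on $D$. Since $gn^{1/(d+2)}\le1$,
$$\|f-f^\circ\|_\ell\le n^{1/(d+2)}\|f-f^\circ\|_1\le C\|\nabla f\|_1 .$$
Jensen's inequality and the Sobolev–Poincaré inequality on $D$ give
$$\|f^\circ-\bar f\|_\ell\le C\|\tilde f-\bar f\|_{L^\ell(D)}\le C\|\nabla f\|_1 .$$
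Thus $\|f-\bar f\|_\ell\le C\|\nabla f\|_1$ for every $f$. If $f$ vanishes on half the vertices, this also bounds $|\bar f|$.

For (c), the last inequality gives $|\pi f-\bar f|\le C\|\nabla f\|_2$. Also, $\nu f$ differs from the mean of $\tilde f$ on $D\cap B(x,g)$ by at most $Cg\Omega_f(x)\le Cg^{1-d/2}\|\nabla f\|_2$. Finally, average the potential estimate
$$|\tilde f(x')-\bar f|\le C\int_D|\nabla\tilde f(y)|\,|x'-y|^{1-d}\,dy$$
over $x'\in D\cap B(x,g)$. The averaged kernel is at most $C(g+|x-y|)^{1-d}$. For $d\ge2$, its squared $L^2(D)$ norm is at most $Cg^{2-d}\log n$. The Cauchy–Schwarz inequality and (a) complete the proof. ∎
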